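\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Input-to-State Stability of Bounded Runs of Indirect Data-driven Policy Iteration: A Short Proof and a Counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article revisits the main theorem of Song and Iannelli on policy iteration coupled with recursive least squares, for the noise-free linear quadratic regulator under stabilizability and detectability. The theorem bounds the error of the cost matrices by a decaying term plus a function of the identification error. We show that its two assumptions do not imply this bound, since they admit a run with two states whose cost matrices diverge. We then give a short proof that, under the same assumptions, the bound holds for every run with bounded cost matrices, which is also necessary. The rest of the theorem holds for every run satisfying the assumptions. The proof uses four inequalities in the semidefinite order and needs no perturbation analysis of gains or Lyapunov operators. The contraction factor is explicit and depends only on the optimal closed loop, and a polynomial of degree nine in the original bound becomes one of degree one. If the initial model error is small relative to the initial cost, the same argument proves boundedness without either assumption.
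\end{abstract}

\section{Introduction}
Indirect data-driven control alternates between estimating a model and designing a controller for the estimate. When both tasks are carried out by iterative algorithms, the design never works with a fixed model, and one has to ask how much of its nominal behavior survives. Policy iteration (PI) for the linear quadratic regulator (LQR) is a natural place to study this question. Song and Iannelli \cite{SI} interconnect PI with recursive least squares (RLS) and call the result indirect policy iteration (IPI). Their main result, \cite[Theorem 6]{SI}, is an input-to-state stability (ISS) estimate for IPI that places no requirement on the excitation of the data.

With a known model, PI converges monotonically \cite{Hewer}, and its error can be bounded in the semidefinite order through the optimal closed loop \cite{Lee}. A linear rate also follows from gradient domination \cite{Fazel}. Errors in the evaluation or in the gain update are treated in \cite{Krauth,Pang,Cui,Rodriguez}. The closest results on model errors are \cite[Theorem 7]{SWI}, which requires small errors and an initialization near the optimum, and \cite[Theorem 4]{SInoise}, which considers noisy data and is derived from \cite[Theorem 6]{SI}. Related adaptive updates are analyzed for informative data in \cite{Zhao,Bhole}. Counterexamples to monotonicity of Hewer's update in dynamic settings appear in \cite{Akbari}.

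The proof in \cite{SI} compares one step of PI on the estimated model with one step on the true model. It propagates the model error through the gain, a Kronecker matrix and the solution of a linear system. We avoid this comparison. The improved gain is a minimizer, so it can be tested against the previous gain and against the optimal one, and the model error then enters through a single quadratic form. The nominal inequalities behind this argument are those of \cite{Hewer} and \cite[Lemma 7, Theorems 5 and 6]{Lee}. Bounding the optimality gap by the one-step decrease is the idea of \cite{Fazel}, and handling detectability through a storage function is a standard device \cite{Gruene,Brusse}.

The theorem cannot be proved exactly as printed, because its ISS estimate is false for some runs. Our contributions are:
\begin{enumerate}
\item a short proof of \cite[Theorem 6]{SI} in which the ISS estimate is obtained for all runs with bounded cost matrices, the largest class for which it can hold (Theorem \ref{thm:main}),
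\item a bound on these matrices in terms of the initialization, when the initial model error is sufficiently small (Corollary \ref{cor:small}),
\item an unbounded run that satisfies the assumptions of \cite{SI} (Theorem \ref{thm:counter}).
\end{enumerate}

Section \ref{sec:setting} fixes the setting. Section \ref{sec:IPI} describes IPI and states the results, Section \ref{sec:discussion} compares them with \cite{SI}, and Section \ref{sec:conclusion} concludes. Appendix \ref{app:main} contains the complete proof of Theorem \ref{thm:main} and its corollaries, and Appendix \ref{app:counter} constructs the counterexample. No result of \cite{SI} is used.

\subsection*{Notation}
The spectral, Frobenius and Euclidean norms are written $\|\cdot\|$, $\|\cdot\|_F$ and $|\cdot|$, and $\preceq$ is the semidefinite order. A matrix is Schur if its eigenvalues lie in the open unit disk. For $X,Y\succeq0$ we have $\tr(XY)\ge0$, and hence
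\begin{equation}\label{eq:pyth}
\|X\|_F^2+\|Y\|_F^2\le\|X+Y\|_F^2 .
\end{equation}
In particular, $\|\cdot\|_F$ is monotone on positive semidefinite matrices.

\section{Problem Setting and Preliminaries}\label{sec:setting}
The plant is
\[
x_{t+1}=Ax_t+Bu_t=\theta d_t,\qquad \theta:=[A\ \ B],\qquad d_t:=\begin{bmatrix}x_t\\u_t\end{bmatrix}\in\mathbb R^{n+m},
\]
and the cost is $\sum_t (x_t^\top Qx_t+u_t^\top Ru_t)$, with $Q\succeq0$ and $R\succ0$. Throughout, $(A,B)$ is stabilizable and $(A,Q^{1/2})$ is detectable. Detectability is implicit in \cite{SI}, where the cost-minimizing gain is taken to be stabilizing. Indeed, an undetectable mode costs nothing under zero input, so a cost-minimizing gain would not stabilize it.

\subsection{Model-based policy iteration}
For a model $\vartheta=[A_\vartheta\ \ B_\vartheta]$, a gain $K$ and a symmetric matrix $P$, let
\[
L_K:=\begin{bmatrix}I\\K\end{bmatrix},\qquad F_\vartheta(P,K):=Q+K^\top RK+L_K^\top\vartheta^\top P\vartheta L_K .
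\]
Policy evaluation solves $P=F_\vartheta(P,K)$ for the kernel $P$ of the cost of $K$. Policy improvement maps $P\succeq0$ to
$\mathcal K_\vartheta(P):=-(R+B_\vartheta^\top PB_\vartheta)^{-1}B_\vartheta^\top PA_\vartheta$. Completing the square gives
\begin{equation}\label{eq:greedy}
F_\vartheta(P,\mathcal K_\vartheta(P))\preceq F_\vartheta(P,K)\qquad\text{for all }K.
\end{equation}

We use one classical fact \cite{LR}. Under stabilizability and detectability, exactly one $P^*\succeq0$ satisfies the Riccati equation $P^*=F_\theta(P^*,K^*)$ with $K^*=\mathcal K_\theta(P^*)$. The matrix $A_*:=A+BK^*$ is Schur, and $x^\top P^*x$ is the minimal cost from $x$. The corresponding solution for a model $\vartheta$ is denoted by $P^*_\vartheta$.

Detectability enters the ISS estimate through the following lemma.
\begin{lemma}\label{lem:storage}
There are $S\succeq0$ and $w>0$ such that $S+F_\theta(-S,K)\succeq wL_K^\top L_K$ for every gain $K$.
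\end{lemma}
If $Q\succ0$, one can take $S=0$ and $w=\min\{\lambda_{\min}(Q),\lambda_{\min}(R)\}$. The general case is proved in Appendix \ref{app:storage}.

\subsection{Online parameter estimation with RLS}
Data arrive in episodes of length $\tau\ge1$. Starting from $\hat\theta_0$ and $H_0=aI$ with $a>0$, RLS computes
\begin{equation}\label{eq:rls}
H_i=H_{i-1}+\sum_{t=(i-1)\tau+1}^{i\tau}d_td_t^\top,\qquad
\hat\theta_i=\Big(\hat\theta_{i-1}H_{i-1}+\sum_{t=(i-1)\tau+1}^{i\tau}x_{t+1}d_t^\top\Big)H_i^{-1}.
\end{equation}
Write $\hat\theta_i=[\hat A_i\ \ \hat B_i]$. Since $x_{t+1}=\theta d_t$, the product $(\hat\theta_i-\theta)H_i$ does not depend on $i$. Therefore
\begin{equation}\label{eq:delta}
\hat\theta_i-\theta=a(\hat\theta_0-\theta)H_i^{-1},\qquad
\|\hat\theta_i-\theta\|_F\le\delta_i:=a\|\hat\theta_0-\theta\|_F\|H_i^{-1}\|_F .
\end{equation}
The sequence $\delta_i$, called $\Delta\theta_i^{\mathrm{Upper}}$ in \cite{SI}, is non-increasing because $H_i^{-1}$ is.

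To measure the lack of excitation, fix $N_{\max}\ge1$ and $\alpha_{\min}>0$, and put $s_i:=\lfloor i/N_{\max}\rfloor\alpha_{\min}$. Let $j_i^{\mathrm{non}}$ be the number of eigenvalues of $H_i-H_0$ that are smaller than $s_i$. In \cite{SI} the two parameters are selected from the data; any choice is admissible here.

\section{Indirect Data-driven Policy Iteration}\label{sec:IPI}
\subsection{Algorithm definition}
In episode $i$, IPI evaluates the current gain on the previous estimate and applies $u_t=\hat K_ix_t+e_t$, where the excitation $e_t$ is arbitrary. It then updates the estimate by \eqref{eq:rls} and improves the gain:
\begin{equation}\label{eq:ipi}
\hat P_i=F_{\hat\theta_{i-1}}(\hat P_i,\hat K_i),\qquad \hat K_{i+1}=\mathcal K_{\hat\theta_i}(\hat P_i).
\end{equation}
The algorithm in \cite{SI} starts from a stabilizing gain $\hat K_1$, whereas the theorem refers to a kernel $\hat P_0$, which is assumed there to come from an evaluation. We accommodate it by an episode $0$ without data, with $\hat\theta_{-1}:=\hat\theta_0$ and $\delta_{-1}:=\delta_0$. For a run that starts from $\hat K_1$, the results apply with $\hat P_1$ as the first kernel.

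\subsection{Closed-loop analysis}
Define the constants
\[
h:=\sum_{k\ge0}\|A_*^k\|^2,\qquad c:=\frac{h}{\sqrt{1+h^2}}\in(0,1),\qquad p_0:=\max\{1,\|P^*\|,\|S\|\},
\]
and, for $p\ge p_0$, the function
\begin{equation}\label{eq:omega}
\omega_p(\delta):=\kappa_p\,(2\|\theta\|+\delta)\,\delta,\qquad
\kappa_p:=\frac{40\sqrt n\,p^2}{w}\Big(1+\frac{p}{\lambda_{\min}(R)}\Big).
\end{equation}

\subsubsection{PI analysis with a changing model}
The first lemma turns order relations into a contraction in norm. The second shows that one step of \eqref{eq:ipi} satisfies these relations.

\begin{lemma}\label{lem:order}
Let $E,E^+$ be symmetric $n\times n$ matrices and let $r\ge0$. If
\begin{equation}\label{eq:order}
E^+\succeq-rI,\qquad E^+\preceq E+rI,\qquad E^+\preceq A_*^\top EA_*+rI,
\end{equation}
then $\|E^+\|_F\le c\|E\|_F+5\sqrt n\,r$.
\end{lemma}

\begin{lemma}\label{lem:step}
Let $p\ge p_0$ and $\omega_p(\delta)\le\sqrt n\,p$, and let $\vartheta^-,\vartheta$ be models within distance $\delta$ of $\theta$ in the spectral norm. Suppose that $P=F_{\vartheta^-}(P,K)$ and $0\preceq P\preceq pI$, and set $K^+:=\mathcal K_\vartheta(P)$. Then $\vartheta L_{K^+}$ is Schur, and the solution of $P^+=F_\vartheta(P^+,K^+)$ satisfies
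\begin{equation}\label{eq:step}
\|P^+-P^*\|_F\le c\,\|P-P^*\|_F+\omega_p(\delta).
\end{equation}
\end{lemma}
The proofs are given in Appendices \ref{app:order} and \ref{app:step}.

\subsubsection{Convergence analysis of IPI}
We work under the two assumptions of \cite{SI}.
\begin{assumption}\label{as1}
Every estimate $(\hat A_i,\hat B_i)$ is stabilizable.
\end{assumption}
\begin{assumption}\label{as2}
For every $i$, the evaluation in \eqref{eq:ipi} yields a kernel $\hat P_i\succeq P^*_{\hat\theta_i}$.
\end{assumption}
As for the plant, the reference to $P^*_{\hat\theta_i}$ presupposes that $(\hat A_i,Q^{1/2})$ is detectable. This is automatic if $Q\succ0$, and it is used only for item 1 below.

Under these assumptions, \cite[Theorem 6]{SI} asserts items 1 and 2 below, together with the estimate
\begin{equation}\label{eq:claim}
\|\hat P_i-P^*\|_F\le\bar c^{\,i}\|\hat P_0-P^*\|_F+\frac{1}{1-\bar c}\,\sup_{j\ge0}\sum_{l=0}^9\rho_l\,\delta_j^{\,l+1}\qquad\text{for all }i\ge0,
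\end{equation}
for some $\bar c\in(0,1)$ and positive coefficients $\rho_l$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as1} and \ref{as2} hold. For any episode length and any excitation, the following statements are true.
\begin{enumerate}
\item With $\hat K_{i+1}=\mathcal K_{\hat\theta_i}(\hat P_i)$, the matrix $M_i:=\hat A_i+\hat B_i\hat K_{i+1}$ is Schur. IPI is equivalent to the dynamical system formed by \eqref{eq:rls} and
\begin{equation}\label{eq:rep}
\hat P_{i+1}=\mathcal L_i^{-1}\big(Q+\hat K_{i+1}^\top R\hat K_{i+1}\big),\qquad \mathcal L_i(Z):=Z-M_i^\top ZM_i .
\end{equation}
\item The identification error satisfies
\[
\|\hat\theta_i-\theta\|_F\le\delta_i\le\|\hat\theta_0-\theta\|_F\Big(\frac{a(n+m)}{a+s_i}+\sup_k j_k^{\mathrm{non}}\Big).
\]
\item If $0\le k\le i$ and $p\ge\max\{p_0,\|\hat P_k\|,\dots,\|\hat P_i\|\}$, then
\begin{equation}\label{eq:iss}
\|\hat P_i-P^*\|_F\le c^{\,i-k}\|\hat P_k-P^*\|_F+\frac{\omega_p(\delta_{k-1})}{1-c}.
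\end{equation}
\item If $p:=\max\{p_0,\sup_i\|\hat P_i\|\}$ is finite, then \eqref{eq:claim} holds with $\bar c=c$, $\rho_0=2\kappa_p\|\theta\|$, $\rho_1=\kappa_p$ and $\rho_2=\dots=\rho_9=0$. It also holds for any prescribed positive coefficients, with a suitable $\bar c\in[c,1)$. If $p$ is infinite, then \eqref{eq:claim} fails for every choice of constants.
\end{enumerate}
\end{theorem}
Appendix \ref{app:theorem} contains the proof.

\begin{remark}[Interpretation of the ISS estimate]
The factor $c$ is the same for all runs, and the function $\omega_p$ is the same for all runs whose kernels are bounded by $p$. Thus \eqref{eq:iss} gives an asymptotic error of order $\delta$, uniformly over these runs. The freedom to restart at any episode $k$ allows the decay of the identification error to be exploited. The index $k-1$ appears because $\hat P_k$ is computed from $\hat\theta_{k-1}$.
\end{remark}

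Lemma \ref{lem:step} does not assume a bound on $P^+$, so it can also be used to establish one. The next two results are proved in Appendix \ref{app:cor}.

\begin{corollary}\label{cor:small}
Suppose that IPI has produced a kernel $\hat P_k\succeq0$, and put $p:=p_0+\|\hat P_k-P^*\|_F+1$. If $\omega_p(\delta_{k-1})\le1-c$, then for all $i\ge k$ the iteration is well defined, $M_i$ is Schur, $0\preceq\hat P_i\preceq pI$, and \eqref{eq:iss} holds. Assumptions \ref{as1} and \ref{as2} are not required.
\end{corollary}

\begin{corollary}\label{cor:conv}
Under Assumptions \ref{as1} and \ref{as2}, if $\lambda_{\min}(H_i)\to\infty$ and $\{\hat P_i\}$ has a bounded subsequence, then $\hat P_i\to P^*$ and $\hat K_i\to K^*$.
\end{corollary}

Finally, the unbounded case in item 4 does occur.

\begin{theorem}\label{thm:counter}
There is a run of IPI with $n=m=2$, $Q=R=I$, $H_0=I$ and $\tau=3$ that satisfies Assumptions \ref{as1} and \ref{as2} and has $\|\hat P_i\|\to\infty$. In this run every gain stabilizes both the plant and the model on which it is evaluated. With $m=4$ the plant can be taken controllable.
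\end{theorem}
The construction is given in Appendix \ref{app:counter}.

\section{Discussion}\label{sec:discussion}
\subsection{Role of Assumption \ref{as2}}
The proof in \cite{SI} infers $\|\hat P_i\|_F\le\|\hat P_0\|_F$ from Assumption \ref{as2}. This step rests on \cite[Lemma 3]{SI}, according to which the improvement of any $P\succeq P^*$ is stabilizing. Appendix \ref{app:counter} exhibits a known plant and a matrix $P\succeq P^*$ whose improvement has a closed-loop eigenvalue at $1$. For nearby plants the improvement is stabilizing, but its cost is arbitrarily large. This also explains why $\hat P_0$ has to come from an evaluation: for an arbitrary $\hat P_0\succeq P^*$, the estimate \eqref{eq:claim} can fail at $i=1$ even with an exact model.

For $n=1$ the inference is correct. If $a_i\in(-1,1)$ is the optimal closed loop of $\hat\theta_i$, then \eqref{eq:greedy} and Assumption \ref{as2} give
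\[
F_{\hat\theta_i}(\hat P_i,\hat K_{i+1})\le P^*_{\hat\theta_i}+a_i^2\big(\hat P_i-P^*_{\hat\theta_i}\big)\le\hat P_i .
\]
Since $|M_i|<1$, it follows that $\hat P_{i+1}\le\hat P_i$. Hence \eqref{eq:claim} holds for all scalar systems under the two assumptions, and the state dimension in Theorem \ref{thm:counter} is minimal.

\subsection{Constants}
The coefficients in \cite{SI} depend on $\|\hat P_0\|_F$, used as a bound on all kernels, and on two suprema of closed-loop norms along the run. They are finite and positive only if these suprema are smaller than one. The coefficients in \eqref{eq:omega} depend on the run only through the bound $p$. Whenever the coefficients of \cite{SI} are positive and the run is bounded, item 4 yields \eqref{eq:claim} with those same coefficients. Table \ref{tab} summarizes the comparison.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
 & \cite[Theorem 6]{SI} & Theorem \ref{thm:main}\\\hline
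Contraction factor & not explicit & $h/\sqrt{1+h^2}$\\\hline
Degree of the polynomial multiplying $\delta$ & $9$ & $1$\\\hline
Closed-loop norms along the run & enter the constants & not used\\\hline
Convergence theorem for nominal PI & used & not used\\\hline
Boundedness of the kernels & inferred from the assumptions & necessary and sufficient\\\hline
\end{tabular}
\caption{Comparison of the two ISS estimates.}\label{tab}
\end{table}

\section{Conclusion}\label{sec:conclusion}
Under the assumptions of \cite{SI}, the ISS estimate for IPI holds exactly on the runs with bounded kernels, and it follows from testing the improved gain against two competitors. Boundedness is guaranteed for scalar systems and for sufficiently small initial model errors, but not in general. Our counterexample uses inputs that are unbounded and data that are not persistently exciting, both of which \cite[Theorem 6]{SI} allows. We have not determined whether persistent excitation, added to the two assumptions, rules out divergence.

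\appendix
\section{Appendix 1}\label{app:main}
\subsection{Proof of Lemma \ref{lem:storage}}\label{app:storage}
By detectability, $\tilde A:=A+GQ^{1/2}$ is Schur for some $G$. Let $X\succ0$ solve $X-\tilde A^\top X\tilde A=2I$, and write $Ax+Bu=\tilde Ax+z$ with $z:=Bu-GQ^{1/2}x$. With $b:=\|X\tilde A\|^2+\|X\|$, Young's inequality gives
\[
(Ax+Bu)^\top X(Ax+Bu)\le x^\top Xx-|x|^2+b|z|^2 .
\]
Since $R\succ0$, there is $w>0$ with $w(b|z|^2+|u|^2)\le x^\top Qx+u^\top Ru$ for all $x$ and $u$. Take $S:=wX$ and $u=Kx$. \qed

\subsection{Proof of Lemma \ref{lem:order}}\label{app:order}
The matrices $Y:=E^++rI$ and $D:=E+rI-E^+$ are positive semidefinite, and $Y+D=E+2rI$. The last inequality in \eqref{eq:order} says that $E\preceq D+A_*^\top EA_*$. Iterating it gives $E\preceq\sum_{k\ge0}(A_*^k)^\top DA_*^k$. Since $0\preceq Y\preceq E+2rI$, we obtain $\|Y\|_F\le h\|D\|_F+2\sqrt n\,r$.

Thus $y:=\max\{0,\|Y\|_F-2\sqrt n\,r\}$ is at most $\|Y\|_F$ and at most $h\|D\|_F$. By \eqref{eq:pyth},
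\[
y^2/c^2=y^2(1+h^{-2})\le\|Y\|_F^2+\|D\|_F^2\le\|E+2rI\|_F^2 .
\]
Hence $\|E^+\|_F\le y+3\sqrt n\,r\le c\|E\|_F+5\sqrt n\,r$. \qed

\subsection{Proof of Lemma \ref{lem:step}}\label{app:step}
Put $M:=\vartheta L_{K^+}$, $\Lambda:=L_{K^+}^\top L_{K^+}\succeq I$, $T:=F_\vartheta(P,K^+)$ and $E:=P-P^*$. Let
\[
\varepsilon:=p(2\|\theta\|+\delta)\delta,\qquad \eta:=2\Big(1+\frac p{\lambda_{\min}(R)}\Big)\varepsilon,\qquad r:=\frac{4p\eta}{w}.
\]
Then $\omega_p(\delta)=5\sqrt n\,r$, and the hypothesis on $\omega_p(\delta)$ gives $\eta\le w/20$.

\emph{Four inequalities.} For symmetric $Z$ with $\|Z\|\le p$ we have $\|\vartheta^\top Z\vartheta-\theta^\top Z\theta\|\le\varepsilon$. Hence, for every gain $G$,
\begin{equation}\label{eq:pert}
\pm\big(F_\vartheta(Z,G)-F_\theta(Z,G)\big)\preceq\varepsilon L_G^\top L_G,
\end{equation}
and likewise for $\vartheta^-$. Moreover $K^\top RK\preceq P$ and $K^{*\top}RK^*\preceq P^*$, so $2\varepsilon L_G^\top L_G\preceq\eta I$ for $G=K$ and $G=K^*$. Combining \eqref{eq:pert} with \eqref{eq:greedy}, and with Lemma \ref{lem:storage} for the last line, we get
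\begin{subequations}
\begin{align}
T&\preceq F_\vartheta(P,K)\preceq F_{\vartheta^-}(P,K)+\eta I=P+\eta I,\label{eq:a}\\
T&\preceq F_\vartheta(P,K^*)\preceq F_\theta(P,K^*)+\eta I=P^*+A_*^\top EA_*+\eta I,\label{eq:b}\\
F_\vartheta(P^*,K^+)&\succeq F_\theta(P^*,K^+)-\eta\Lambda\succeq P^*-\eta\Lambda,\label{eq:c}\\
S+F_\vartheta(-S,K^+)&\succeq(w-\eta)\Lambda.\label{eq:d}
\end{align}
\end{subequations}

\emph{Stability.} The matrix $V:=P+S$ satisfies $0\preceq V\preceq2pI$. By \eqref{eq:a} and \eqref{eq:d},
\[
V-M^\top VM=(P-T)+S+F_\vartheta(-S,K^+)\succeq(w-2\eta)\Lambda\succeq\tfrac w2\Lambda .
\]
Summing along the powers of $M$ gives $\sum_{k\ge0}(M^k)^\top\Lambda M^k\preceq(4p/w)I$. Thus $M$ is Schur and
\begin{equation}\label{eq:gram}
\eta\sum_{k\ge0}(M^k)^\top\Lambda M^k\preceq rI .
\end{equation}

\emph{Contraction.} For every symmetric $Z$, the equation for $P^+$ gives
\[
P^+-Z=\sum_{k\ge0}(M^k)^\top\big(F_\vartheta(Z,K^+)-Z\big)M^k .
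\]
With $Z=P^*$, \eqref{eq:c} and \eqref{eq:gram} show that $E^+:=P^+-P^*\succeq-rI$. With $Z=P$, \eqref{eq:a} and \eqref{eq:gram} show that
\[
P^+-T=\sum_{k\ge1}(M^k)^\top(T-P)M^k\preceq rI-\eta\Lambda\preceq(r-\eta)I .
\]
Adding \eqref{eq:a} or \eqref{eq:b} to this inequality gives the other two relations in \eqref{eq:order}. Lemma \ref{lem:order} now yields \eqref{eq:step}. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:theorem}
Assumption \ref{as2} implies that all kernels are positive semidefinite.

\emph{Item 1.} Suppose that $M_iv=\mu v$ with $|\mu|\ge1$. The evaluation equation gives
\[
\bar v^\top\big(Q+\hat K_{i+1}^\top R\hat K_{i+1}\big)v=(1-|\mu|^2)\,\bar v^\top\hat P_{i+1}v\le0 .
\]
Hence $Qv=0$, $\hat K_{i+1}v=0$ and $\hat A_iv=\mu v$, so $v=0$ by detectability. Thus $M_i$ is Schur, $\mathcal L_i$ is invertible, and \eqref{eq:ipi} is equivalent to \eqref{eq:rep}.

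\emph{Item 2.} Exactly $j_i^{\mathrm{non}}$ eigenvalues of $H_i$ are smaller than $a+s_i$, and none is smaller than $a$. Hence $\|H_i^{-1}\|_F\le\tr H_i^{-1}\le(n+m)/(a+s_i)+j_i^{\mathrm{non}}/a$. Insert this in \eqref{eq:delta}.

\emph{Item 3.} Let $k\le j<i$ and $\delta:=\delta_{k-1}$. By \eqref{eq:delta}, both $\hat\theta_{j-1}$ and $\hat\theta_j$ are within $\delta$ of $\theta$. If $\omega_p(\delta)\le\sqrt n\,p$, Lemma \ref{lem:step} gives
\[
\|\hat P_{j+1}-P^*\|_F\le c\|\hat P_j-P^*\|_F+\omega_p(\delta).
\]
Otherwise the same inequality holds because $\hat P_{j+1}$ and $P^*$ lie between $0$ and $pI$, so that its left-hand side is at most $\sqrt n\,p$. Iterating over $j$ proves \eqref{eq:iss}.

\emph{Item 4.} The first claim is \eqref{eq:iss} with $k=0$. For prescribed positive coefficients $\rho_l'$, choose $\bar c\in[c,1)$ such that $\rho_l'/(1-\bar c)\ge\rho_l/(1-c)$ for $l=0,1$. Finally, the right-hand side of \eqref{eq:claim} is bounded in $i$, because $\delta_j\le\delta_0$. So \eqref{eq:claim} cannot hold on an unbounded run. \qed

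\subsection{Proofs of Corollaries \ref{cor:small} and \ref{cor:conv}}\label{app:cor}
For Corollary \ref{cor:small}, put $b:=\|\hat P_k-P^*\|_F+1$. Suppose that $\hat P_i\succeq0$ and $\|\hat P_i-P^*\|_F\le b$, as is the case for $i=k$. Then $\hat P_i\preceq pI$, and Lemma \ref{lem:step} applies since $\omega_p(\delta_{k-1})\le1\le\sqrt n\,p$. It shows that $M_i$ is Schur, hence $\hat P_{i+1}\succeq0$, and that $\|\hat P_{i+1}-P^*\|_F\le cb+1-c\le b$. By induction, \eqref{eq:step} holds at every step, which gives \eqref{eq:iss}.

For Corollary \ref{cor:conv}, note that $\delta_i\to0$. As $k$ runs through a bounded subsequence of kernels, the value of $p$ in Corollary \ref{cor:small} stays bounded, so $\omega_p(\delta_{k-1})\to0$. For large $k$ that corollary gives $\limsup_i\|\hat P_i-P^*\|_F\le\omega_p(\delta_{k-1})/(1-c)$. Hence $\hat P_i\to P^*$. Since $\hat\theta_i\to\theta$, continuity gives $\hat K_i\to K^*$. \qed

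\section{Appendix 2}\label{app:counter}
\subsection{Proof of Theorem \ref{thm:counter}}
We use the excitation to steer the estimates, so that each improved gain is only barely stabilizing for its model.

\emph{Initialization.} Take $A=B=0$, so that every gain stabilizes the plant. Define $\gamma>1$ by $\gamma^2=195\cdot5.98/1.98$, and set
\[
\bar A:=\frac12\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad
\hat A_0:=\bar A\diag(\gamma,1),\qquad \hat B_0:=\tfrac12I,\qquad x_1:=\begin{bmatrix}\sqrt{\gamma-1}\\0\end{bmatrix}.
\]
For $P=\diag(\lambda,\nu)$, the Riccati equation of $\hat\theta_0$ reads
\[
\lambda=1+\frac{\gamma^2\nu}{4+\nu},\qquad \nu=1+\frac{\lambda}{4+\lambda},
\]
which is solved by $\lambda=196$ and $\nu=1.98$. Let $\hat K_0=\hat K_1$ be the optimal gain of $\hat\theta_0$. Then $\hat P_0=\hat P_1=P^*_{\hat\theta_0}=\diag(196,1.98)$, and both assumptions hold at $i=0$.

\emph{Attainable estimates.} The inputs can be prescribed freely through $e_t$. Choose $u_1=0$. Since $x_t=0$ for $t\ge2$, \eqref{eq:delta} gives
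\[
\hat A_i=\bar A,\qquad \hat B_i=\tfrac12\Big(I+\sum_{t\le3i}u_tu_t^\top\Big)^{-1}\qquad(i\ge1).
\]
Each episode has at least two free inputs, and a positive semidefinite $2\times2$ matrix is a sum of two terms $uu^\top$. Therefore any choice with $0\prec\hat B_i\preceq\hat B_{i-1}$ can be realized.

The matrix $\bar A$ is Schur, and the zero gain has kernel $\frac43I$ on each of these models. Thus, for $i\ge1$, Assumption \ref{as1} holds, and Assumption \ref{as2} follows from $\hat P_i\succeq\frac43I$. It suffices to maintain the following conditions on the eigenvalues $\lambda_i\ge\nu_i$ of $\hat P_i$:
\begin{equation}\label{eq:inv}
\nu_i\ge\tfrac43,\qquad \lambda_i\ge\max\{56\nu_i,\,i\},\qquad \frac6{\sqrt{\lambda_i}}I\preceq\hat B_{i-1}\preceq\tfrac12I .
\end{equation}
They hold for $i=1$.

\emph{Reaching the stability boundary.} Assume \eqref{eq:inv}. Rotations commute with $\bar A$, so after rotating states and inputs we may suppose that $\hat P_i=P:=\diag(\lambda,\nu)$ with $\lambda=\lambda_i$ and $\nu=\nu_i$. For $0<s\le2/\lambda$, let $G_s\succ0$ be defined by
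\[
G_s^2=s\begin{bmatrix}1&4\\4&17\end{bmatrix}.
\]
Then $\|G_s\|^2\le18s\le36/\lambda$, so $G_s\preceq\hat B_{i-1}$ and $G_s$ is an admissible choice of $\hat B_i$. Let $K_s$ be the improvement of $P$ on the model $(\bar A,G_s)$. Its closed loop is $C_s:=\bar A+G_sK_s=(I+G_s^2P)^{-1}\bar A$. With $q_s:=\det(I+G_s^2P)=1+s(\lambda+17\nu)+s^2\lambda\nu$, we find
\[
\det C_s=\frac1{4q_s},\qquad \tr C_s=\frac{2s(\lambda-\nu)}{q_s},\qquad
q_s\det(I-C_s)=\tfrac54-s\lambda+19s\nu+s^2\lambda\nu .
\]
The last expression equals $\frac54$ at $s=0$ and $-\frac34+42\nu/\lambda\le0$ at $s=2/\lambda$. Let $s_*\in(0,2/\lambda]$ be its first zero. For $0<s<s_*$ we have $0<\det C_s<1$ and $0\le\tr C_s<1+\det C_s$, so $C_s$ is Schur. The eigenvalues of $C_{s_*}$ are $1$ and $\det C_{s_*}\in(0,\frac14)$.

\emph{The next kernel.} Let $s\uparrow s_*$. Eventually $C_s$ has real eigenvalues $\mu_1\to1$ and $\mu_2\to\det C_{s_*}$, with unit eigenvectors $y_1,y_2$ that converge to a basis. The kernel $P_s$ of $K_s$ on $(\bar A,G_s)$ satisfies
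\[
y_j^\top P_sy_k=\frac{y_j^\top(I+K_s^\top K_s)y_k}{1-\mu_j\mu_k}.
\]
The entry with $j=k=1$ tends to infinity, and the others converge. Hence the larger eigenvalue of $P_s$ tends to infinity. The smaller one is asymptotic to $\det P_s/\tr P_s$ and has the same finite limit as $y_2^\top P_sy_2$. Since $\|G_s\|\le\frac12$ and $\bar Ay_2$ is orthogonal to $y_2$,
\[
\tfrac12|K_sy_2|\ge|G_sK_sy_2|=|\mu_2y_2-\bar Ay_2|\ge|\bar Ay_2|=\tfrac12 .
\]
Thus $y_2^\top P_sy_2\ge1+|K_sy_2|^2\ge2$. Moreover $G_s\to G_{s_*}\succ0$. For $s$ close enough to $s_*$, the choice $\hat B_i:=G_s$ therefore gives $\hat P_{i+1}=P_s$ and \eqref{eq:inv} at $i+1$. By induction, $\|\hat P_i\|\ge i$ for all $i$.

\emph{A controllable plant.} Append two inputs with true input matrix $I$, initial estimate $0$, weight $I$ and zero excitation. The corresponding rows of every gain vanish, so these inputs are never used and their estimate remains $0$. The kernels are unchanged, and the plant is controllable. \qed

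\medskip
The example invoked in Section \ref{sec:discussion} is the first step of this construction, with $(\bar A,G_s)$ regarded as a known plant. The matrix $P=\diag(196,1.98)$ satisfies $P\succeq\frac43I\succeq P^*$. Its improvement is not stabilizing for $s=s_*$, and the kernel of the improvement is unbounded as $s\uparrow s_*$.

\end{document}
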